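\documentclass{article}
\usepackage[american]{babel}
\usepackage{mathtools,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Law}{Law}

\title{Decentralized Langevin Dynamics over a Directed Graph\\ at the Optimal, Network-Independent Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that hold separate parts of a data set may have to sample a joint posterior while communicating over one-way links that come and go. For this problem Kolesov and Kungurtsev proposed a push-sum Langevin algorithm, with a Wasserstein bound of order $t^{-1/2+\gamma}$ after $t$ rounds and a constant that depends on the network. We give an algorithm that also uses one stochastic gradient and one exchange per round, and whose error at each of the $m$ agents is at most
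\[
C_0\,\kappa^{1/4}\,\frac{\sigma^2}{\sqrt m\,\mu^{3/2}\,t}+O(t^{-3/2}).
\]
Here $\mu$ is the strong convexity constant, $\kappa$ the condition number, $\sigma^2$ a bound on the variance of the gradient noise, and $C_0$ an absolute constant. The leading term depends neither on the graphs nor on the dimension. No higher moments of the noise and no smoothness beyond Lipschitz gradients are assumed. Up to the factor $\kappa^{1/4}$ and an absolute constant, no algorithm has a smaller leading term, even with free communication.
\end{abstract}

\section{Introduction}

Data are often collected or stored by many devices, and pooling them at a server may be impractical. A decentralized algorithm lets each device, or agent, compute with its own data and exchange short messages with its neighbors. When transmission ranges differ or links fail, an agent may hear another without being heard in return. The appropriate model is then a time-varying directed graph.

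We study sampling on such a network. The target is
\[
\pi(dx)\propto e^{-U(x)}dx,\qquad U(x)=\sum_{i=1}^m U_i(x),\qquad x\in\R^d,
\]
and agent $i$ has access only to noisy gradients of $U_i$, with variance at most $\sigma^2$. In Bayesian inference, $U_i$ is the negative log-likelihood of the data of agent $i$ plus a share of the negative log-prior.

\begin{assumption}\label{as:pot}
Each $U_i$ has an $L$-Lipschitz gradient, and $|\nabla U_i(0)|\le H$. The average $\bar U=U/m$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
\end{assumption}

Kolesov and Kungurtsev~\cite{KK} introduced this problem, assuming that every $U_i$ is $\mu$-strongly convex. Their main result, Theorem~4.7, bounds the Wasserstein distance between $\pi$ and the law of the network average by $O(t^{-1/2+\gamma})$ with $\gamma>0$. Later guarantees for undirected networks remain at the order $t^{-1/2}$. Theorem~\ref{th:main} below improves on these results as follows.
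\begin{enumerate}
\item The rate is $1/t$, without logarithms, when only the variance of the noise is bounded. With exact gradients it is $t^{-3/2}$.
\item The coefficient of $1/t$ is $C_0\kappa^{1/4}\sigma^2/(\sqrt m\mu^{3/2})$. The graphs, the dimension and the heterogeneity $H$ affect only the term of order $t^{-3/2}$.
\item The bound holds for the current iterate of every agent, and the individual $U_i$ need not be convex.
\end{enumerate}
Proposition~\ref{pr:lower} shows that the leading term is optimal up to an absolute constant and the factor $\kappa^{1/4}$. To reach it we change the algorithm, and this is necessary: by Proposition~\ref{pr:old}, no choice of step-sizes takes the iteration of~\cite{KK} beyond $t^{-1/2}$.

\section{Background}

\subsection{The network structure}
In round $t\ge1$ the agents communicate along a directed graph $\mathcal G(t)$ on $\{1,\dots,m\}$, whose edge set $\mathcal E(t)$ contains all self-loops. The sequence of graphs is deterministic and unknown to the agents, except that agent $j$ knows its out-degree $d_j(t)$. The mixing matrix is
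\[
A_{ij}(t)=1/d_j(t)\ \text{ if }(j,i)\in\mathcal E(t),\qquad A_{ij}(t)=0\ \text{ otherwise}.
\]
It is column-stochastic. As in~\cite{KK,NO}, connectivity is required only over windows of time.

\begin{assumption}\label{as:graph}
There is an integer $B\ge1$ such that, for every $k\ge0$, the graph with edge set $\mathcal E(kB+1)\cup\dots\cup\mathcal E(kB+B)$ is strongly connected.
\end{assumption}

\subsection{Elements of spectral theory}
Nedi\'c and Olshevsky~\cite{NO} prove the following under Assumption~\ref{as:graph}. There are $\lambda\in(0,1)$ and $\delta>0$, depending only on $m$ and $B$, and stochastic vectors $\phi(t)$, such that for all $i,j$ and $t\ge s\ge1$,
\begin{equation}\label{eq:mix}
\big|[A(t)\cdots A(s)]_{ij}-\phi_i(t)\big|\le4\lambda^{t-s},\qquad [A(t)\cdots A(1)\mathbf 1]_i\ge\delta .
\end{equation}
In particular, these products contract vectors with zero sum geometrically. This and column-stochasticity are all that we use about the network.

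\subsection{Previous Work}
Stochastic gradient Langevin dynamics (SGLD) is due to Welling and Teh~\cite{WT}. Decentralized versions on undirected graphs were studied in~\cite{Kun,GGHZ,PBGG}, and on directed graphs in~\cite{KK}. Later algorithms correct for heterogeneity, on fixed graphs~\cite{EXTRA} and on time-varying undirected graphs~\cite{DIG}. The Wasserstein bounds for the overdamped schemes in~\cite{GGHZ,EXTRA,DIG} scale as the square root of the step-size, which means about $\varepsilon^{-2}$ rounds for accuracy $\varepsilon$. In decentralized optimization, a leading term that does not depend on the graph is known as asymptotic network independence~\cite{POP}.

More is known on a single machine. Pedrotti and Whalley~\cite{PeW} show that the unadjusted Langevin algorithm with step-size $h$ has bias of order $h\sqrt d$ under a Lipschitz gradient. Paulin and Whalley~\cite{PaW} obtain first-order bias for SGLD when the noise has a fourth moment, and Xiong and Rao~\cite{XR} when it is sub-Gaussian. Both papers show that finite variance is not enough for SGLD. Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR} show that with bounded variance the optimal query complexity in total variation scales as $1/\varepsilon$, and Ou and Wang~\cite{OW} give a tight expected query bound in fixed dimension. None of these works considers a network. Even for $m=1$, we know of no published $W_2$ bound under bounded variance whose leading term is of order $1/t$ and free of both logarithms and the dimension.

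Several of our ingredients are borrowed. The norm in which kinetic Langevin dynamics contracts is from~\cite{CCBJ}. Taking the gradient at a random time is from~\cite{SL}, and the integrator is that of~\cite{BM}. Averaging momenta between agents appears in optimization~\cite{YJY}, as does carrying the clipped part of a gradient forward~\cite{EH}. Absorbing gradient noise into the Gaussian noise of the same step is the idea of~\cite{DNR,PaW}. Lemma~\ref{lem:filter} is an application of classical filtering theory~\cite{FKK}. What we add is the consensus estimate of order $t^{-3/2}$ in Lemma~\ref{lem:cons}, and the absorption of large gradient errors into the Gaussian noise of many later rounds in Lemma~\ref{lem:slow}.

\subsection{Probability Distances}
We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$. The Wasserstein distance $W_2(\nu,\nu')$ is the infimum of $\|X-X'\|$ over all pairs with $X\sim\nu$ and $X'\sim\nu'$. We bound it by constructing one such pair.

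\section{Algorithm}\label{s:alg}

Let $\clip(z,r)$ be the projection of $z$ onto the ball of radius $r\ge0$ about the origin. The parameters are
\[
\alpha_t=\frac{40\kappa}{t+40\kappa},\qquad
K_t=\frac19\sqrt{\frac{mL}{\alpha_t}},\qquad
M=\frac{\sqrt{mL}}{\kappa^{1/4}},\qquad
\ell_t=e^{-18\alpha_t/\sqrt\kappa},
\]
and $\Pi_{k,t}=\ell_{k+1}\cdots\ell_t$, with $\Pi_{t,t}=1$. Agent $i$ starts from $X_i(0)=V_i(0)=0$ and $y_i(0)=1$. In round $t$ it performs one push-sum exchange,
\begin{equation}\label{eq:alg1}
\big(X_i^+(t),V_i^+(t),y_i(t)\big)=\sum_{j}A_{ij}(t)\big(X_j(t-1),V_j(t-1),y_j(t-1)\big).
\end{equation}
It then draws $\vartheta_i(t)$ uniformly from $[0,1]$, obtains one stochastic gradient $g_i(t)$, draws $R_i(t)\sim N(0,I_d)$, and updates:
\begin{equation}\label{eq:alg2}
\left\{
\begin{aligned}
Z_i(t)&=\big(X_i^+(t)+\vartheta_i(t)\alpha_tV_i^+(t)\big)/y_i(t),\\
g_i(t)&=\nabla U_i(Z_i(t))+\xi_i(t),\\
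c_i(t)&=\clip\big(g_i(t),K_t+L|Z_i(t)|\big),\qquad \zeta_i(t)=g_i(t)-c_i(t),\\
u_i(t)&=\sum_{k=1}^{t-1}\Pi_{k,t}\big[\clip(\zeta_i(k),M(t-k))-\clip(\zeta_i(k),M(t-k-1))\big],\\
X_i(t)&=X_i^+(t)+\alpha_tV_i^+(t)-\tfrac{\alpha_t^2}{2L}\,c_i(t),\\
V_i(t)&=e^{-2\alpha_t}\Big(V_i^+(t)-\tfrac{\alpha_t}{L}\big(c_i(t)+u_i(t)\big)\Big)+\sqrt{\tfrac{1-e^{-4\alpha_t}}{L}}\,R_i(t).
\end{aligned}\right.
\end{equation}
The sample of agent $i$ is $X_i(t)/y_i(t)$.

There are two main changes from~\cite{KK}. First, the Gaussian noise enters through a velocity $V_i$, which is mixed along with the position. The velocities disagree by $O(\alpha_t^{1/2})$, so the positions disagree by only $O(\alpha_t^{3/2})$. Second, an unusually large gradient is not applied at once. Its excess $\zeta_i(k)$ is paid in later rounds, in discounted installments of norm at most $M$. An agent stores only the excesses it has not finished paying. It does not need to know $B$, $\sigma$, $H$ or the number of rounds.

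Let $\F_t$ be the history up to the end of round $t$. Let $\F_t^-$ be generated by $\F_{t-1}$ and the $\vartheta_i(t)$, and $\F_t^+$ by $\F_t^-$ and the $\xi_i(t)$. Each $\vartheta_i(t)$ and $R_i(t)$ is drawn independently of everything before it. The gradient noise may depend on the past in any way consistent with the following.

\begin{assumption}\label{as:noise}
Given $\F_t^-$, the vectors $\xi_1(t),\dots,\xi_m(t)$ are independent, with $\E[\xi_i(t)\mid\F_t^-]=0$ and $\E[|\xi_i(t)|^2\mid\F_t^-]\le\sigma^2$.
\end{assumption}

\section{Theoretical Results}\label{s:theory}

We state a sequence of lemmas leading to the convergence theorem, and then two lower bounds. All proofs are in the Appendix. Assumptions~\ref{as:pot}, \ref{as:graph} and~\ref{as:noise} are in force. We write $C_0$ for absolute constants and $C$ for constants depending only on $d,m,B,L,\mu,\sigma,H$. Both may change from line to line.

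Multiplying positions and velocities by $\sqrt L$ turns \eqref{eq:alg1}--\eqref{eq:alg2} into the same algorithm with $(L,\mu,\sigma)$ replaced by $(1,1/\kappa,\sigma/\sqrt L)$. \emph{In the lemmas we therefore take $L=1$.} Fix an integer $t_1\le C$ such that for $t\ge t_1$,
\begin{equation}\label{eq:t1}
K_t\ge2\max\{H,M\},\qquad \sigma^2/K_t\le M/m,\qquad \kappa\alpha_t\le c_0,
\end{equation}
where $c_0>0$ is an absolute constant chosen in the proof of Lemma~\ref{lem:stab}. A bar denotes the average over the agents.

We begin by showing that installments are rarely due. Let $u^\circ_t$ be the part of $\bar u(t)$ contributed by the rounds $k>t_1$, and let $u_t^\sharp=u_t^\circ-\clip(u_t^\circ,5M/m)$.

\begin{lemma}\label{lem:rare}
We have $\|u_i(t)\|\le C$ for all $i$ and $t$. For $t>t_1$,
\begin{gather}
\E\big[|\zeta_i(t)|\bigm|\F_t^-\big]\le\frac{\sigma^2}{K_t},\qquad
\E\Big[\sum_{j\ge0}(|\zeta_i(t)|-Mj)_+\Bigm|\F_t^-\Big]\le\frac{\sigma^2}{M},\label{eq:zeta}\\
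|\bar u(t)-u_t^\circ|\le C\alpha_t^2,\qquad \|u_t^\sharp\|\le C\alpha_t^{3/2}.\label{eq:usharp}
\end{gather}
\end{lemma}

Next we write the recursion for $\bar z_t=(\bar X(t),\bar V(t))$. Put
\[
h_t=\alpha_te^{-2\alpha_t},\qquad s_t=\sqrt{(1-e^{-4\alpha_t})/m},\qquad \chi_t=h_t/s_t\le\tfrac12\sqrt{m\alpha_t},
\]
and for $z=(x,v)$ define
\begin{gather*}
G_t(z)=\int_0^1\nabla\bar U(x+\vartheta\alpha_tv)\,d\vartheta,\\
F_t(z)=\big(x+\alpha_tv-\tfrac12\alpha_t^2G_t(z),\ e^{-2\alpha_t}v-h_tG_t(z)\big).
\end{gather*}
We enlarge the history by independent randomness. To $\F_0$ we add a point $z^*\sim\pi\otimes N(0,I_d/m)$. To $\F_t$ we add a Brownian bridge, so as to obtain a standard Brownian motion $\beta_t$ on $[0,1]$ that is independent of $\F_t^+$ and satisfies $\beta_t(1)=\sqrt m\,\bar R(t)$. Column-stochasticity gives
\begin{equation}\label{eq:avg}
\bar z_t=F_t(\bar z_{t-1})-\big(\tfrac12\alpha_t^2\Delta_t,\ h_t\Delta_t+h_t\bar u(t)\big)+\big(0,s_t\beta_t(1)\big),
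\end{equation}
where $\Delta_t=\bar c(t)-G_t(\bar z_{t-1})$. With $\tilde Z_i(t)=\bar X(t-1)+\vartheta_i(t)\alpha_t\bar V(t-1)$, we split $\Delta_t=\varepsilon_t+\varepsilon_t'+f_t-a_t$ into
\begin{align*}
\varepsilon_t&=\frac1m\sum_i\big[\nabla U_i(Z_i(t))-\nabla U_i(\tilde Z_i(t))\big], & f_t&=\bar c(t)-\E[\bar c(t)\mid\F_t^-],\\
\varepsilon_t'&=\frac1m\sum_i\nabla U_i(\tilde Z_i(t))-G_t(\bar z_{t-1}), & a_t&=\E[\bar\zeta(t)\mid\F_t^-].
\end{align*}
The gradients and the clipping map are $1$-Lipschitz, so
\begin{equation}\label{eq:basic}
\E[\varepsilon_t'\mid\F_{t-1}]=0,\qquad |\varepsilon_t'|\le\alpha_t|\bar V(t-1)|,\qquad \E[|f_t|^2\mid\F_t^-]\le\sigma^2/m .
\end{equation}

The maps $F_t$ tolerate three kinds of perturbation: telescoping terms in the velocity, drifts, and martingale differences.

\begin{lemma}\label{lem:stab}
Let $z_t,z_t'\in\R^{2d}$ and $\psi_t\in\R^d$, $t\ge t_1$, be square integrable and adapted to some filtration. Suppose that for $t>t_1$,
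\[
z_t-z_t'=F_t(z_{t-1})-F_t(z'_{t-1})+(0,\psi_t-\psi_{t-1})+\alpha_t\omega_t+n_t,
\]
where $n_t$ is a square integrable martingale difference for that filtration. Put $D_t=z_t-z_t'-(0,\psi_t)$ and
\begin{equation}\label{eq:cost}
\mathcal R_T=\sum_{t=t_1+1}^T\alpha_t^{-4}\big(\alpha_t\|\psi_{t-1}\|^2+\kappa\alpha_t\|\omega_t\|^2+\|n_t\|^2\big).
\end{equation}
Then $\|D_T\|^2\le C_0\alpha_T^4\big(\alpha_{t_1}^{-4}\|D_{t_1}\|^2+\mathcal R_T\big)$ for all $T\ge t_1$.
\end{lemma}

The next lemma bounds the consensus error. It is the only place where \eqref{eq:mix} is used.

\begin{lemma}\label{lem:cons}
For all $i$ and $t\ge1$ we have $\|\bar z_t\|+\|Z_i(t)\|\le C$ and
\[
\|X_i(t)/y_i(t)-\bar X(t)\|+\|Z_i(t)-\tilde Z_i(t)\|+\|\varepsilon_t\|\le C\alpha_t^{3/2}.
\]
\end{lemma}

Treating the gradient noise as a martingale perturbation would cost $t^{-1/2}$. Instead we absorb it into the Gaussian noise, by regarding it as a hidden signal.

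\begin{lemma}\label{lem:filter}
Let $\mathcal A\subset\mathcal H$ be $\sigma$-fields. Let $\beta$ be a standard Brownian motion on $[0,1]$ independent of $\mathcal H$, and let $\theta$ be $\mathcal H$-measurable with $|\theta|\le\rho$ for a constant $\rho$. Put $O(r)=\beta(r)+r\theta$, and write $\E_r$ for the expectation given $\mathcal A$ and the path of $O$ on $[0,r]$.
\begin{enumerate}
\item[(a)] For every square integrable $\mathcal H$-measurable vector $\Psi$,
\[
\big\|\E_1|\Psi|\big\|\le e^{2\rho^2}\big\|\E_0|\Psi|\big\|,\qquad
\|\E_1\Psi-\E_0\Psi\|\le2\rho e^{2\rho^2}\big\|\E_0|\Psi|\big\|.
\]
\item[(b)] There is a standard Brownian motion $\beta'$, measurable for $\mathcal A\vee\sigma(O)$ and independent of $\mathcal A$, such that
\[
O(1)=\beta'(1)+\E_0\theta+\eta,\qquad \E_0\eta=0,\qquad \|\eta\|\le e^{2\rho^2}\big\|\E_0|\theta|^2\big\|.
\]
\end{enumerate}
\end{lemma}

We apply this twice in each round. The first application removes the noise $f_t$ of the clipped gradients. Let $p_t=\mathbb P(\max_i|Z_i(t)|>K_t)$.

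\begin{lemma}\label{lem:fast}
For $t>t_1$ there are a $\sigma$-field $\mathcal I_t$ with $\F_t^-\subset\mathcal I_t\subset\F_t$, and an $\mathcal I_t$-measurable standard Brownian motion $\beta_t'$ independent of $\F_t^-$, such that
\begin{gather*}
s_t\beta_t(1)-h_tf_t=s_t\beta_t'(1)+n_t',\qquad \E[n_t'\mid\F_t^-]=0,\\
\|n_t'\|^2\le C_0\alpha_t^3\sigma^4/m+C\alpha_t^2(\alpha_t^2+p_t).
\end{gather*}
Moreover, every square integrable $\F_t^+$-measurable $\Phi\ge0$ satisfies
\begin{equation}\label{eq:leak}
\big\|\E[\Phi\mid\mathcal I_t]\big\|\le e^2\big\|\E[\Phi\mid\F_t^-]\big\|.
\end{equation}
\end{lemma}

Clipping leaves the bias $-a_t$, which can be of order $t^{-1/2}$. The installments cancel it on average, and the second application removes the two together. For $t>t_1$ define
\[
w_t=\clip(u_t^\circ,5M/m)-a_t,\qquad O_t(r)=\beta_t'(r)-r\chi_tw_t,
\]
and for $t\ge t_1$ let $\Ob_t=\sigma(z^*,O_{t_1+1},\dots,O_t)$. This filtration is smaller than $(\F_t)$. The unpaid excess may have a large second moment, but its conditional mean given $\Ob_t$ is, on average over time, of order $\sigma^2/M$ in $L^2$.

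\begin{lemma}\label{lem:slow}
For $t>t_1$ we can write
\[
s_tO_t(1)=s_tR_t^*+\psi_t-\psi_{t-1}+\alpha_t\omega_t+n_t,\qquad \psi_{t_1}=0,
\]
with all terms $\Ob_t$-measurable, $R_t^*\sim N(0,I_d)$ independent of $\Ob_{t-1}$, and $\E[n_t\mid\Ob_{t-1}]=0$. The corresponding sum \eqref{eq:cost} satisfies
\[
\mathcal R_T\le C_0\frac{T\sigma^4}{\alpha_TM^2}+CT .
\]
\end{lemma}

Comparing $\bar z_t$ with a stationary chain driven by the $R_t^*$ gives the main result. We now return to general $L$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:pot}, \ref{as:graph} and~\ref{as:noise}, the algorithm \eqref{eq:alg1}--\eqref{eq:alg2} satisfies, for every agent $i$ and every $t\ge1$,
\[
W_2\Big(\Law\Big(\frac{X_i(t)}{y_i(t)}\Big),\pi\Big)\le C_0\,\kappa^{1/4}\frac{\sigma^2}{\sqrt m\,\mu^{3/2}\,t}+\frac{C}{t^{3/2}}.
\]
Here $C_0$ is an absolute constant and $C$ depends only on $d,m,B,L,\mu,\sigma,H$. The same bound holds for $\bar X(t)$.
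\end{theorem}

If the agents do not know $m$, they may use any common value $\tilde m\in[1,m]$ in $K_t$ and $M$. The hidden signals only become smaller and the ratio $M/K_t$ is unchanged, so the same proof gives the theorem with $\sqrt{\tilde m}$ in place of $\sqrt m$.

The leading term cannot be improved, apart from the factor $C_0\kappa^{1/4}$. The proof uses an oracle that differs from an exact one only on rare events, as in the total variation lower bound of~\cite{CCDR}.

\begin{proposition}\label{pr:lower}
Let $\sigma>0$ and $t\ge\sigma^2/(8\mu)$. Consider any randomized algorithm that makes at most $mt$ stochastic gradient queries in total, with unrestricted communication. There are potentials satisfying Assumption~\ref{as:pot} with $H=\sigma^2/(8t\sqrt{m\mu})$, and independent centered gradient errors of variance at most $\sigma^2$, for which the law $\nu$ of its output satisfies
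\[
W_2(\nu,\pi)\ge\frac{\sigma^2}{64\sqrt m\,\mu^{3/2}\,t}.
\]
\end{proposition}

Finally, up to the normalization of the noise, the iteration of~\cite{KK} is
\begin{equation}\label{eq:old}
X_i(t)=X_i^+(t)-\alpha_t\big[\nabla U_i\big(X_i^+(t)/y_i(t)\big)+\xi_i(t)\big]+\sqrt{2\alpha_t}\,R_i(t),
\end{equation}
started from zero. The spiked noise of~\cite{PaW} shows that it cannot attain the rate $1/t$.

\begin{proposition}\label{pr:old}
Let the graph be complete, $d=1$ and $U_i(x)=\mu(x-1)^2/2$. For every $T\ge1$ and all deterministic step-sizes $\alpha_t\ge0$, the iteration \eqref{eq:old} satisfies
\[
\sup W_2\big(\Law(\bar X(T)),\pi\big)\ge\min\Big\{\frac12,\frac{\sigma}{2\mu\sqrt{mT}}\Big\},
\]
where the supremum is over i.i.d.\ centered noises of variance $\sigma^2$.
\end{proposition}

\section{Conclusion}

With gradient noise of bounded variance, the optimal Wasserstein rate for sampling over a time-varying directed graph is $1/t$. It is attained by every agent with one gradient and one exchange per round, and the graphs contribute only at the order $t^{-3/2}$.

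Two questions remain. We do not know whether the factor $\kappa^{1/4}$ between the upper and lower bounds is needed. We have also not tracked the constant $C$, which determines when the leading term takes over. It can be very large, since $1/\delta$ and $1/(1-\lambda)$ may be exponential in $m$. The numerical constants in the algorithm were chosen for the proof and have not been tested in experiments.

\section{Appendix: Proofs of Theoretical Results}

We take $L=1$ until the end of the proof of Theorem~\ref{th:main}. We use freely that $\alpha_t\le1$ and that $\alpha_s\le(1+t-s)\alpha_t$ for $s\le t$.

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Let $k>t_1$. Since $|g_i(k)|\le H+|Z_i(k)|+|\xi_i(k)|$ and $H\le K_k/2$,
\[
|\zeta_i(k)|\le\big(|\xi_i(k)|-K_k/2\big)_+ .
\]
The first bound in \eqref{eq:zeta} follows from $(x-r)_+\le x^2/(4r)$. The second follows from $K_k/2\ge M$ and $\sum_{j\ge1}(x-Mj)_+\le x^2/(2M)$.

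The installment of $\zeta_i(k)$ paid in round $t$ has norm at most $M\Pi_{k,t}$. Hence the rounds $k\le t_1$ contribute at most $Mt_1$ to $|u_i(t)|$. For $t>t_1$ they contribute at most
\[
Mt_1\Pi_{t_1,t}=Mt_1\exp\Big(-720\sqrt\kappa\sum_{s=t_1+1}^t\frac1{s+40\kappa}\Big)\le C\alpha_t^2 .
\]

Let $Q$ be the number of pairs $(i,k)$ with $t_1<k<t$ whose installment in round $t$ is nonzero. Such a pair has $|\xi_i(k)|>K_k/2+M(t-k-1)$. By Chebyshev's inequality, the probability of this given $\F_k^-$ is at most
\[
C(\sqrt k+t-k)^{-2}\le C(\sqrt t+t-k)^{-2}.
\]
These bounds are deterministic, and their sum over all pairs is at most $C\alpha_t^{1/2}$. By successive conditioning and the conditional independence of the agents, the probability that $j$ given pairs all count is at most the product of their bounds. Thus $\E\binom Qj\le(C\alpha_t^{1/2})^j$. The cases $j=1,2$ give $\|Q\|\le C$, and so $\|u_i(t)\|\le C$. Finally, $|u_t^\sharp|\le(M/m)(Q-5)_+$ and $(Q-5)_+^2\le\binom Q6$, so $\|u_t^\sharp\|^2\le C\alpha_t^3$.
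\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Following~\cite{CCBJ}, let $|(x,v)|_*^2=|x|^2+|x+v|^2$, with inner product $\langle\cdot,\cdot\rangle_*$. Then $\frac13|z|^2\le|z|_*^2\le3|z|^2$. Write $\alpha=\alpha_t$. We claim that whenever $z-z'=D+(0,\psi)$,
\begin{equation}\label{eq:onestep}
|F_t(z)-F_t(z')-(0,\psi)|_*^2\le\Big(1-\frac{\alpha}{8\kappa}\Big)|D|_*^2+C_0\alpha|\psi|^2 .
\end{equation}
Mollification preserves the convexity and Lipschitz constants, so we may assume $\bar U\in C^2$. Let $D=(x,v)$. Averaging Hessians along segments gives a symmetric matrix $J$ with spectrum in $[1/\kappa,1]$ such that $|G_t(z)-G_t(z')-Jx|\le\alpha|v+\psi|$. Therefore $F_t(z)-F_t(z')-(0,\psi)$ differs from
\[
D+\alpha(v,-Jx-2v)+\alpha(\psi,-2\psi)
\]
by at most $C_0\alpha^2(|D|+|\psi|)$. We compute
\begin{align*}
2\langle D,(v,-Jx-2v)\rangle_*&=-2|v|^2-2\langle x,Jx\rangle-2\langle v,Jx\rangle\le-|v|^2-|x|^2/\kappa,\\
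2\langle D,(\psi,-2\psi)\rangle_*&=-2\langle v,\psi\rangle\le\tfrac12|v|^2+2|\psi|^2 .
\end{align*}
So the left side of \eqref{eq:onestep} is at most $(1-\frac{\alpha}{6\kappa}+C_0\alpha^2)|D|_*^2+C_0\alpha|\psi|^2$. This proves the claim if $c_0$ in \eqref{eq:t1} is small enough.

Now $D_t=[F_t(z_{t-1})-F_t(z_{t-1}')-(0,\psi_{t-1})]+n_t+\alpha_t\omega_t$, and the cross term between the bracket and $n_t$ has mean zero. We separate $\alpha_t\omega_t$ by Young's inequality with parameter $\alpha_t/(40\kappa)$, and obtain
\[
\E|D_t|_*^2\le\Big(1-\frac{\alpha_t}{10\kappa}\Big)\E|D_{t-1}|_*^2+C_0\big(\alpha_t\|\psi_{t-1}\|^2+\kappa\alpha_t\|\omega_t\|^2+\|n_t\|^2\big).
\]
Since $1-\alpha_t/(10\kappa)=1-4/(t+40\kappa)\le(\alpha_t/\alpha_{t-1})^4$, it remains to multiply by $\alpha_t^{-4}$ and sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Let $\Gamma_t=1+\max_{s\le t}\max_i(\|X_i(s)\|+\|V_i(s)\|)$. We have $\delta\le y_i(t)\le m$ and $|c_i(t)|\le|g_i(t)|$. With Lemma~\ref{lem:rare} this gives
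\begin{equation}\label{eq:crude}
\|Z_i(t)\|+\|c_i(t)\|+\|u_i(t)\|\le C\Gamma_{t-1},\qquad \Gamma_t\le C\Gamma_{t-1}.
\end{equation}
For a family $P_1(t),\dots,P_m(t)$ write $\check P_i(t)=P_i(t)-y_i(t)\bar P(t)$. These vectors sum to zero, because $\sum_iy_i(t)=m$. Using $y(t)=A(t)y(t-1)$, the algorithm gives
\begin{align*}
\check V(t)&=e^{-2\alpha_t}A(t)\check V(t-1)-h_t\big(\check c(t)+\check u(t)\big)+\sqrt m\,s_t\check R(t),\\
\check X(t)&=A(t)\check X(t-1)+\alpha_tA(t)\check V(t-1)-\tfrac12\alpha_t^2\check c(t).
\end{align*}
Every term has zero sum. Unrolling the two recursions in turn and applying \eqref{eq:mix},
\begin{align*}
\|\check V(t)\|&\le C\sum_{s\le t}\lambda^{t-s}\alpha_s^{1/2}\Gamma_{t-1}\le C\alpha_t^{1/2}\Gamma_{t-1},\\
\|\check X(t)\|&\le C\sum_{s\le t}\lambda^{t-s}\alpha_s^{3/2}\Gamma_{t-1}\le C\alpha_t^{3/2}\Gamma_{t-1}.
\end{align*}
Moreover $X_i(t)/y_i(t)-\bar X(t)=\check X_i(t)/y_i(t)$, and
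\[
Z_i(t)-\tilde Z_i(t)=\frac{[A(t)\check X(t-1)]_i+\vartheta_i(t)\alpha_t[A(t)\check V(t-1)]_i}{y_i(t)} .
\]
So the displayed bound of the lemma holds with an extra factor $\Gamma_{t-1}$.

It remains to show that $\Gamma_t\le C$. The minimizer $x_{\min}$ of $\bar U$ has norm at most $\kappa H$, and $(x_{\min},0)$ is a fixed point of every $F_t$. Apply Lemma~\ref{lem:stab} to \eqref{eq:avg}, with $z_t'=(x_{\min},0)$, $\psi_t=0$ and $n_t=(0,s_t\beta_t(1))$. By Lemma~\ref{lem:rare}, \eqref{eq:basic} and the bound just proved for $\varepsilon_t$, the remaining term has $\|\omega_t\|\le C(1+\alpha_t\Gamma_{t-1})$. Also $\Gamma_{t_1}\le C$ by \eqref{eq:crude}. We obtain $\|\bar z_t\|\le C(1+\alpha_t\Gamma_{t-1})$ for $t>t_1$, and hence
\[
\Gamma_t\le\max\big\{\Gamma_{t-1},\,C+C\alpha_t^{1/2}\Gamma_{t-1}\big\}.
\]
After a number of rounds depending only on the parameters, the coefficient $C\alpha_t^{1/2}$ is at most $1/2$. Until then \eqref{eq:crude} applies. Thus $\sup_t\Gamma_t\le C$.
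\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $\beta'(r)=O(r)-\int_0^r\E_s\theta\,ds$. In the filtration generated by $\mathcal A$ and $O$, this is a continuous martingale with quadratic variation $rI_d$. By L\'evy's theorem it is a Brownian motion independent of $\mathcal A$.

By Bayes' formula, the conditional law of $(\theta,\Psi)$ at time $r$ is its law given $\mathcal A$, reweighted by $\exp(\langle\theta,O(r)\rangle-r|\theta|^2/2)$ and normalized. It\^o's formula then gives the filtering equation
\[
d(\E_r\Psi)=\E_r\big[\Psi(\theta-\E_r\theta)^{\top}\big]\,d\beta'(r).
\]
The matrix on the right has Frobenius norm at most $2\rho\,\E_r|\Psi|$, so
\begin{equation}\label{eq:iso}
\|\E_r\Psi-\E_0\Psi\|^2\le4\rho^2\int_0^r\big\|\E_s|\Psi|\big\|^2ds .
\end{equation}
With $|\Psi|$ in place of $\Psi$, the left side is $\|\E_r|\Psi|\|^2-\|\E_0|\Psi|\|^2$. Gr\"onwall's inequality gives $\|\E_r|\Psi|\|\le e^{2\rho^2r}\|\E_0|\Psi|\|$. Substituting this into \eqref{eq:iso} completes (a).

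For (b), we have $\eta=\int_0^1(\E_r\theta-\E_0\theta)\,dr$, so $\E_0\eta=0$. When $\Psi=\theta$, the matrix in the filtering equation is a covariance matrix. Its Frobenius norm is at most its trace, and so at most $\E_r|\theta|^2$. Hence
\[
\|\E_r\theta-\E_0\theta\|\le\sup_{s\le1}\big\|\E_s|\theta|^2\big\|\le e^{2\rho^2}\big\|\E_0|\theta|^2\big\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Write $f_t=f^\flat+f^\sharp$, where
\[
f^\flat=\clip(f_t,9K_t/m)-\E\big[\clip(f_t,9K_t/m)\bigm|\F_t^-\big].
\]
Both parts are centered given $\F_t^-$. We have $|f^\flat|\le18K_t/m$ and $\E[|f^\flat|^2\mid\F_t^-]\le\sigma^2/m$, while $\|f^\sharp\|\le\|(|f_t|-9K_t/m)_+\|$.

Given $\F_t^-$, the vector $f_t$ is the average of the $m$ independent vectors $c_i(t)-\E[c_i(t)\mid\F_t^-]$. Suppose $\max_i|Z_i(t)|\le K_t$. Then each of them has norm at most $4K_t$, and exceeds $K_t/m$ in norm with conditional probability at most $m^2\sigma^2/K_t^2\le C\alpha_t$. For $|f_t|>9K_t/m$, at least three must do so, which has conditional probability at most $C\alpha_t^3$. On the event $\max_i|Z_i(t)|>K_t$, which lies in $\F_t^-$, we use \eqref{eq:basic}. Together,
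\[
\|f^\sharp\|^2\le CK_t^2\alpha_t^3+\sigma^2p_t\le C(\alpha_t^2+p_t).
\]

Apply Lemma~\ref{lem:filter} with $\mathcal A=\F_t^-$, $\mathcal H=\F_t^+$, $\beta=\beta_t$ and $\theta=-\chi_tf^\flat$. We may take $\rho=1$, since $18\chi_tK_t/m\le1$. Let $\mathcal I_t=\mathcal A\vee\sigma(O)$ and $\beta_t'=\beta'$. Part (a) gives \eqref{eq:leak}. Part (b), multiplied by $s_t$, gives the decomposition with $n_t'=s_t\eta-h_tf^\sharp$, where
\[
s_t\|\eta\|\le e^2h_t\chi_t\sigma^2/m\le4\alpha_t^{3/2}\sigma^2/\sqrt m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
The vector $w_t$ is $\F_t^-$-measurable, and $|w_t|\le6M/m$ by \eqref{eq:t1} and \eqref{eq:zeta}. So Lemma~\ref{lem:filter} applies with
\begin{equation}\label{eq:second}
\mathcal A=\Ob_{t-1},\quad\mathcal H=\F_t^-,\quad\beta=\beta_t',\quad\theta=-\chi_tw_t,\quad\rho=\rho_t:=3\sqrt{\alpha_t}\,\kappa^{-1/4}.
\end{equation}
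Note that $\Ob_t\subset\mathcal I_t$, $\ell_t=e^{-2\rho_t^2}$ and $M/K_t=3\rho_t$.

\emph{Step 1: the unpaid excess.} For $t\ge t_1$ define
\[
b_t=\frac1m\sum_i\sum_{k=t_1+1}^t\Pi_{k,t}\big[\zeta_i(k)-\clip(\zeta_i(k),M(t-k))\big].
\]
Then $b_{t_1}=0$ and
\begin{equation}\label{eq:debt}
b_t=\ell_tb_{t-1}-u_t^\circ+\bar\zeta(t).
\end{equation}
For $k\le t$ put
\[
\varphi_{k,t}=\frac1m\sum_i\big(|\zeta_i(k)|-M(t-k)\big)_+,\qquad
S_{k,t}=\sum_{j=t_1+1}^k\Pi_{j,k}\varphi_{j,t},\qquad S_t=S_{t,t}.
\]
Directly from the definitions, $S_{k,t}\le S_k$ and
\begin{equation}\label{eq:dom}
|b_t|\le S_t,\qquad |u_t^\circ|\le S_{t-1},\qquad |b_t-\bar\zeta(t)|\le S_{t-1}.
\end{equation}
Let $q_t=\|\E[S_t\mid\Ob_t]\|$, which is finite. We claim that
\begin{equation}\label{eq:q}
\sum_{t=t_1}^Tq_t^2\le4e^4\,T\sigma^4/M^2 .
\end{equation}

We have $S_{k,t}=\ell_kS_{k-1,t}+\varphi_{k,t}$, and $S_{k-1,t}$ is $\F_k^-$-measurable. The discount $\ell_k$ offsets the factor $e^{2\rho_k^2}$ in Lemma~\ref{lem:filter}(a), so
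\[
\big\|\ell_k\E[S_{k-1,t}\mid\Ob_k]\big\|\le\big\|\E[S_{k-1,t}\mid\Ob_{k-1}]\big\| .
\]
Using $(x+y)^2\le x^2+2(x+y)y$ and $S_{k,t}\le S_k$, we get
\[
\big\|\E[S_{k,t}\mid\Ob_k]\big\|^2\le\big\|\E[S_{k-1,t}\mid\Ob_{k-1}]\big\|^2+2\,\E\big[\E[S_k\mid\Ob_k]\,\E[\varphi_{k,t}\mid\Ob_k]\big].
\]
Sum this over $t_1<k\le t$, and then over $t\le T$. With $\Phi_k=\sum_{t=k}^T\varphi_{k,t}$, the result is
\[
\sum_{t=t_1}^Tq_t^2\le2\sum_{k=t_1+1}^Tq_k\big\|\E[\Phi_k\mid\Ob_k]\big\| .
\]
By $\Ob_k\subset\mathcal I_k$, \eqref{eq:leak} and \eqref{eq:zeta}, the last norm is at most $e^2\sigma^2/M$. The Cauchy--Schwarz inequality now gives \eqref{eq:q}.

\emph{Step 2: the decomposition.} Lemma~\ref{lem:filter}(b), with the data \eqref{eq:second}, gives a standard Gaussian $R_t^*$ independent of $\Ob_{t-1}$ such that
\[
s_tO_t(1)=s_tR_t^*-h_t\E[w_t\mid\Ob_{t-1}]+s_t\eta_t,\qquad\E[\eta_t\mid\Ob_{t-1}]=0 .
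\]
Let $\hat b_t=\E[b_t\mid\Ob_t]$ and $N_t=\hat b_t-\E[b_t\mid\Ob_{t-1}]$. Condition \eqref{eq:debt} on $\Ob_{t-1}$, and use $u_t^\circ-a_t=w_t+u_t^\sharp$. This gives
\[
-\E[w_t\mid\Ob_{t-1}]=\hat b_t-\ell_t\hat b_{t-1}-N_t+\E[u_t^\sharp\mid\Ob_{t-1}].
\]
So the decomposition of the lemma holds with
\begin{gather*}
\psi_t=h_t\hat b_t,\qquad n_t=s_t\eta_t-h_tN_t,\\
\alpha_t\omega_t=(h_{t-1}-h_t\ell_t)\hat b_{t-1}+h_t\E[u_t^\sharp\mid\Ob_{t-1}].
\end{gather*}

\emph{Step 3: the size of the terms.} By \eqref{eq:dom}, $\|\psi_{t-1}\|\le2\alpha_tq_{t-1}$. Next,
\[
|h_{t-1}-h_t\ell_t|\le(\alpha_{t-1}-\alpha_t)+\alpha_t(1-\ell_t)\le C_0\alpha_t^2/\sqrt\kappa ,
\]
so \eqref{eq:usharp} gives $\kappa\|\omega_t\|^2\le C_0\alpha_t^2q_{t-1}^2+C\alpha_t^3$.

For $\eta_t$ we use $|\theta|^2\le\rho_t\chi_t|w_t|$ and $|w_t|\le S_{t-1}+\sigma^2/M$. Lemma~\ref{lem:filter}(b) gives
\[
s_t\|\eta_t\|\le C_0h_t\rho_t(q_{t-1}+\sigma^2/M).
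\]
For $N_t$ we split $b_t$ into $b_t-\bar\zeta(t)$ and $\bar\zeta(t)$. The first part is $\F_t^-$-measurable, so Lemma~\ref{lem:filter}(a) and \eqref{eq:dom} bound its contribution by $C_0\rho_tq_{t-1}$. By \eqref{eq:leak} and \eqref{eq:zeta}, the second contributes at most
\[
\big\|\E[|\bar\zeta(t)|\mid\mathcal I_t]\big\|\le e^2\sigma^2/K_t=3e^2\rho_t\sigma^2/M .
\]
Since $\rho_t^2\le9\alpha_t$, we have shown that
\[
\alpha_t\|\psi_{t-1}\|^2+\kappa\alpha_t\|\omega_t\|^2+\|n_t\|^2\le C_0\alpha_t^3\big(q_{t-1}^2+\sigma^4/M^2\big)+C\alpha_t^4 .
\]
Multiply by $\alpha_t^{-4}$, use $\alpha_t\ge\alpha_T$, and sum with \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The measure $\pi$ is strongly log-concave and its mode has norm at most $\kappa H$, so its fourth moment is at most $C$. By Lemma~\ref{lem:cons}, the rounds $t\le t_1$ are covered by the constant $C$. For later rounds we introduce two $(\Ob_t)$-adapted chains $z_t^\dagger=(x_t^\dagger,v_t^\dagger)$ and $z_t^*=(x_t^*,v_t^*)$, both equal to $z^*$ at time $t_1$.

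The first is defined by
\[
z_t^\dagger=F_t(z_{t-1}^\dagger)+(0,s_tO_t(1)).
\]
To obtain $z_t^*$ from $z_{t-1}^*$, follow the flow $\dot x=v$, $\dot v=-\nabla\bar U(x)$ for time $\alpha_t$, and then replace $v$ by $e^{-2\alpha_t}v+s_tR_t^*$. The flow preserves Lebesgue measure and the energy $\bar U(x)+|v|^2/2$. The second operation preserves $N(0,I_d/m)$, as $R_t^*$ is independent of $\Ob_{t-1}$. Hence $z_t^*\sim\pi\otimes N(0,I_d/m)$ for every $t\ge t_1$.

\emph{Comparison of $z^\dagger$ and $z^*$.} Start the flow from $(x,v)$ and let $\Lambda=|v|+|\nabla\bar U(x)|$. For $r\le\alpha_t$, Gr\"onwall's inequality gives $|v(r)|+|\nabla\bar U(x(r))|\le e\Lambda$. It follows that
\[
|x(r)-x-rv|\le C_0\alpha_t^2\Lambda,\qquad |\nabla\bar U(x(r))-G_t(x,v)|\le C_0\alpha_t\Lambda .
\]
Use the first bound in $v(\alpha_t)=v-\int_0^{\alpha_t}\nabla\bar U(x(r))\,dr$, and the second in $x(\alpha_t)=x+\alpha_tv-\int_0^{\alpha_t}(\alpha_t-r)\nabla\bar U(x(r))\,dr$. We obtain
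\[
\|z_t^*-F_t(z_{t-1}^*)-(0,s_tR_t^*)\|\le C\alpha_t^3 .
\]
Now apply Lemma~\ref{lem:stab} in the filtration $(\Ob_t)$, with the decomposition of Lemma~\ref{lem:slow} and with this last error added to the drift. The term $\psi_T$ affects only the velocity, so
\begin{equation}\label{eq:comp1}
\|x_T^\dagger-x_T^*\|^2\le C_0\,T\alpha_T^3\sigma^4/M^2+CT^{-3}.
\end{equation}

\emph{Comparison of $\bar z$ and $z^\dagger$.} We have $s_tO_t(1)=s_t\beta_t'(1)-h_tw_t$. By \eqref{eq:avg} and Lemma~\ref{lem:fast},
\[
\bar z_t-z_t^\dagger=F_t(\bar z_{t-1})-F_t(z_{t-1}^\dagger)+\alpha_t\omega_t+n_t,
\]
where now
\begin{align*}
\alpha_t\omega_t&=-\Big(\tfrac12\alpha_t^2(\varepsilon_t-a_t),\ h_t\big(\varepsilon_t+\bar u(t)-u_t^\circ+u_t^\sharp\big)\Big),\\
n_t&=\Big(-\tfrac12\alpha_t^2(\varepsilon_t'+f_t),\ n_t'-h_t\varepsilon_t'\Big).
\end{align*}
Lemmas~\ref{lem:rare} and~\ref{lem:cons} give $\|\omega_t\|\le C\alpha_t^{3/2}$. By \eqref{eq:basic} and Lemmas~\ref{lem:cons} and~\ref{lem:fast}, $n_t$ is an $(\F_t)$-martingale difference with
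\[
\|n_t\|^2\le C_0\alpha_t^3\sigma^4/m+C\alpha_t^2(\alpha_t^2+p_t).
\]
Lemma~\ref{lem:stab}, in the filtration $(\F_t)$ and with $\psi_t=0$, gives
\begin{equation}\label{eq:comp2}
\|\bar X(T)-x_T^\dagger\|^2\le C_0\,T\alpha_T^3\sigma^4/m+CT^{-3}+CT^{-4}\sum_{t=t_1+1}^Tt^2p_t .
\end{equation}

\emph{The probabilities $p_t$.} Lemma~\ref{lem:cons} and Chebyshev's inequality give $p_t\le C/t$. With this, \eqref{eq:comp1} and \eqref{eq:comp2} already show that $\|\bar X(t)-x_t^*\|\le C/t$ for $t\ge t_1$. By Lemma~\ref{lem:cons} again, $\|Z_i(t)-x_{t-1}^*\|\le C/t$ for $t>t_1$. Using the fourth moment of $\pi$, we improve the bound to
\[
p_t\le\mathbb P\big(|x_{t-1}^*|>K_t/2\big)+\sum_i\mathbb P\big(|Z_i(t)-x_{t-1}^*|>K_t/2\big)\le Ct^{-2}.
\]
So the last term of \eqref{eq:comp2} is at most $CT^{-3}$.

\emph{Conclusion.} Since $\alpha_T\le40\kappa/T$ and $M^2=m\kappa^{-1/2}\le m$,
\[
\|\bar X(T)-x_T^*\|\le C_0\frac{\kappa^{7/4}\sigma^2}{\sqrt m\,T}+CT^{-3/2},\qquad x_T^*\sim\pi .
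\]
By Lemma~\ref{lem:cons} the same holds with $X_i(T)/y_i(T)$ in place of $\bar X(T)$. For general $L$, replace $\sigma^2$ by $\sigma^2/L$ and divide distances by $\sqrt L$. Since $\kappa^{7/4}L^{-3/2}=\kappa^{1/4}\mu^{-3/2}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Put $s=(m\mu)^{-1/2}$, $\rho=\sigma^2/(8\mu t)\le1$ and $q=\rho/(8mt)$, and let $e_1$ be the first coordinate vector. In the first instance, $U_i(x)=\mu|x|^2/2$ and a query at $x$ returns $\mu x$. In the second, $U_i(x)=\mu|x-\rho se_1|^2/2$, and a query returns $\mu x-(\mu\rho s/q)e_1$ with probability $q$ and $\mu x$ otherwise. This oracle is unbiased, and its variance is at most $\mu^2\rho^2s^2/q=\sigma^2$. In both instances $|\nabla U_i(0)|\le\mu\rho s=H$.

The targets are $\pi_1=N(0,s^2I_d)$ and $\pi_2=N(\rho se_1,s^2I_d)$. Run the algorithm on both instances with the same internal randomness. The outputs, with laws $\nu_1$ and $\nu_2$, differ with probability at most $mtq=\rho/8$. The function $\Phi(x)=\sin(x_1/s)$ is bounded by $1$ and is $(1/s)$-Lipschitz. Hence
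\[
\frac\rho2\le e^{-1/2}\sin\rho=\int\Phi\,d\pi_2-\int\Phi\,d\pi_1\le\frac{W_2(\nu_1,\pi_1)+W_2(\nu_2,\pi_2)}{s}+\frac\rho4 .
\]
One of the two distances is therefore at least $\rho s/8=\sigma^2/(64\sqrt m\mu^{3/2}t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:old}]
On the complete graph every agent queries at $\bar X(t-1)$. Put $\tau_t=\alpha_t\prod_{s=t+1}^T(1-\mu\alpha_s)$. Then $\bar X(T)=G+N$, where $N=-\sum_t\tau_t\bar\xi(t)$, and $G$ is Gaussian with mean $\mu\sum_t\tau_t$ and a law that does not depend on the gradient noise. The mean of $\pi$ is $1$. If $\mu\sum_t\tau_t\le1/2$, the means differ by at least $1/2$ and we are done.

Otherwise $\|N\|^2=(\sigma^2/m)\sum_t\tau_t^2\ge\sigma^2/(4m\mu^2T)$. Let each $\xi_i(t)$ equal $\pm\sigma/\sqrt q$ with probability $q/2$ each, and zero otherwise. Then $N$ vanishes outside an event $\Omega$ of probability at most $mTq$. For any coupling with $Y\sim\pi$, H\"older's inequality gives
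\[
\|\bar X(T)-Y\|\ge\|N\|-\|(G-Y)\mathbf 1_\Omega\|\ge\|N\|-\big[(\E G^4)^{1/4}+(\E Y^4)^{1/4}\big](mTq)^{1/4}.
\]
Letting $q\to0$ completes the proof.
\end{proof}

\end{document}
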